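# A push-relabel bound for the diameter of sub-modular flow polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the polytope of feasible sub-modular flows in a digraph with $n$ nodes, $m$ arcs and finite arc bounds has diameter less than $m+n^2$. For every connected digraph this is optimal up to a factor $2+\mathcal O(1/n)$. For any linear cost, each vertex is joined to each optimal vertex by a path of fewer than $m+n^3$ edges along which the cost never increases. If the defining system is non-degenerate, neither path revisits a facet, so the Hirsch bound and the monotone Hirsch bound both hold. The paths are built by a push-relabel procedure which is given the last vertex in advance.

**Keywords:** sub-modular flows, push-relabel algorithms, diameter of polytopes, Hirsch bound, polymatroid intersection.

## 1 Introduction

The sub-modular flows of Edmonds and Giles [4] contain network flows and polymatroid intersection, and they can be found by push-relabel algorithms ([5], [8]). Frasinaru and Olariu [6] gave such an algorithm with a lowest level rule and no lexicographic order. They also pointed to the cost of determining the minimal tight sets $T(s)$. At a non-degenerate vertex of the polytope these sets form a chain and are known explicitly. We therefore run the push-relabel operations on the vertices and edges of the polytope. This lets us bound its diameter, a quantity which limits every simplex method for the problem, such as that of Barahona and Cunningham [1].

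The Hirsch bound, number of facets minus dimension, fails for general polytopes (Santos [11]). Its monotone version already fails in dimension four (Todd [12]). Sharp diameter bounds are known for several special sub-modular flow polytopes:

- Topkis [13] obtained a quadratic bound for a single polymatroid.
- Naddef's theorem [9] covers the polytopes with 0-1 vertices.
- Borgwardt, De Loera and Finhold [2] proved the Hirsch bound $m+n-1$ for ordinary flows.

For the general case, the best bound known to us is $\mathcal O(m^3\log m)$. It follows from the theorem of Dadush and Hähnle on wide normal fans [3, Theorem 3], since every vertex has a totally unimodular basis. We obtain the optimal order $m+n^2$, in a form which contains the bound of [2].

Two earlier ideas are used. From [2] comes the plan of inserting the arcs of the final tree one at a time, at a node selected by the last deletion, with the arc to the parent inserted last. The potentials in Section 6 are Orlin's premultipliers [10]. What we add is a level function which controls the exponentially many sub-modular inequalities. For the diameter bound it needs only one lift per node.

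## 2 Sub-modular flows

Let $G=(V,A)$ be a loopless digraph with $n$ nodes and $m$ arcs; parallel arcs are allowed. The word *vertex* is reserved for polytopes. For $x\in\mathbb R^A$ and $Z\subseteq V$, let $\Psi_x(Z)$ be the flow entering $Z$ minus the flow leaving $Z$. This is an additive function of $Z$. Take $f\leqslant g$ in $\mathbb R^A$ and a sub-modular function $b:2^V\to\mathbb R$ with $b(\varnothing)=b(V)=0$. We study

$$P=\{x\in\mathbb R^A:\ f\leqslant x\leqslant g,\ \ \Psi_x(Z)\leqslant b(Z)\ \ \forall Z\subseteq V\},$$

which we assume non-empty.

Fix a partition of $V$ into *parts* $V_1,\dots,V_q$, of sizes $n_1,\dots,n_q$, such that $b(Z)=\sum_i b(Z\cap V_i)$ for all $Z$. The choice $q=1$ is always possible, and $q=n$ gives ordinary flows. Then $P$ is described by

$$\Psi_x(V_i)=b(V_i)\quad(1\leqslant i\leqslant q),\tag{2.1}$$

$$f\leqslant x\leqslant g,\qquad \Psi_x(Z)\leqslant b(Z)\quad(\varnothing\ne Z\subsetneq V_i,\ 1\leqslant i\leqslant q).\tag{2.2}$$

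The system is *non-degenerate* if, at every vertex, the normals of the tight inequalities (2.2) are linearly independent modulo the normals of (2.1). In that case $P$ is simple, and its facets correspond to the inequalities which are tight somewhere.

A path along the edges of $P$ is *non-revisiting* if it never returns to a facet which it has left. Each step of such a path abandons a different facet, and none of these contains the last vertex. Its length is therefore within the Hirsch bound.

**Theorem 2.1.** *Any two vertices of $P$ are joined by a path of length at most*

$$m+n-1+\sum_{i=1}^q n_i(n_i-1)\ <\ m+n^2 .$$

*If the system is non-degenerate, the path can also be taken non-revisiting.*

**Theorem 2.2.** *Let $c\in\mathbb R^A$, let $x^0$ be a vertex of $P$, and let $x^*$ be a vertex minimizing $c\cdot x$. Put $\kappa_i=\min\{n_i,\|c\|_1+1\}$ if $c$ is integral, and $\kappa_i=n_i$ otherwise. There is a path from $x^0$ to $x^*$, along which $c\cdot x$ never increases, of length at most*

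$$m+n-1+\sum_{i=1}^q(\kappa_i+1)\,n_i(n_i-1)\ <\ m+n^3 .$$

*If the system is non-degenerate, the path can also be taken non-revisiting.*

For example, when the flow on one arc is to be maximized, the length is less than $m+3n^2$.

**Corollary 2.1.** *On a ground set of $N$ elements, a non-empty intersection of two base polytopes has diameter at most $2N(N-1)$. The intersection of two polymatroids has diameter at most $2N(N+1)$.*

**Remark 2.1.** With $q=1$, the length bounds also cover crossing sub-modular functions. Indeed, the base polyhedron of such a function, intersected with a large box, is the base polytope of a finite fully sub-modular function (see [7]).

The order of magnitude in Theorem 2.1 cannot be improved.

**Proposition 2.1.** *For every weakly connected $G$ there are $f,g,b$ for which $P$ has diameter $m+\binom{n-1}{2}$.*

*Proof.* Let $b(Z)=|Z|\,|V\setminus Z|$. Its base polytope $\Pi$ is a permutohedron, of diameter $\binom n2$. Give very wide bounds to the arcs of a spanning tree $F$, and the bounds $0,1$ to the other arcs. The map $x\mapsto(\Psi_x,x|_{A\setminus F})$ is an affine bijection from $P$ onto $\Pi\times[0,1]^{m-n+1}$, and diameters add in a product. □

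We first remove degeneracy.

**Lemma 2.1.** *It is enough to prove Theorems 2.1 and 2.2 for non-degenerate systems in which contracting the parts of $G$ gives a connected graph.*

*Proof.* If the contracted graph is disconnected, then $P$ is the product of the polytopes of its components, and we concatenate paths in the factors. So assume that it is connected.

For a degenerate system, add $\eta|Z|\,|V_i\setminus Z|$ to $b(Z)$ for each $Z\subseteq V_i$. Then relax each inequality (2.2) by its own generic amount in $(0,\eta)$. The first change creates a surplus of at least $2\eta$ in the sub-modular inequality of any two incomparable subsets of $V_i$, so the second change preserves sub-modularity. The new polytope $P'$ contains $P$, and its system is non-degenerate by genericity.

For small $\eta$, every feasible basis of $P'$ is a feasible basis of $P$. This gives a map from the vertices of $P'$ to those of $P$. An edge with direction $z$ is sent either to a single vertex or to an edge with the same direction $z$.

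Let $x^*$ be any $c$-optimal vertex of $P$, where $c=0$ is allowed. Choose $c'$ uniquely minimized at $x^*$. For small $\varepsilon>0$, a vertex of $P'$ minimizing $c+\varepsilon c'$ is $c$-optimal and is mapped to $x^*$. Hence paths in $P'$ give the required paths in $P$. □

From now on the system is as in Lemma 2.1.

## 3 Preliminaries of the algorithm

An arc $a=uw$ has two *directions*, $e=(u,w)$ and $\bar e=(w,u)$. We write $x(e)=x(a)$ and $x(\bar e)=-x(a)$, and likewise for costs. A direction is *saturated* if $x(e)$ has the largest value permitted by the bounds. For $U\subseteq V$,

$$\Psi_x(U)=-\sum_{e\text{ leaving }U}x(e).\tag{3.1}$$

Let $x$ be a vertex. A subset $Z$ of a part is *tight* if $\Psi_x(Z)=b(Z)$. The tight subsets of a part are closed under union and intersection. Two incomparable ones would give a linear dependence, so they form a chain from $\varnothing$ to $V_i$.

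The successive differences of this chain are the *blocks* of $x$. They are ordered from the *front*, where the chain starts, to the *rear*. The smallest tight set $T(u)$ containing $u$ is the union of the block of $u$ and the blocks in front of it.

The equations (2.1) have rank $q-1$. Thus, if there are $k$ blocks in all, exactly $k-1$ arcs lie strictly between their bounds. Their values are determined by the other arcs and by the values of $\Psi_x$ on the blocks. They therefore form a spanning tree on the blocks, the *tree of $x$*.

Choose a node $s$ as the *root*, and orient the tree towards its block, the *root block*. The *anchor* of the root block is $s$. The anchor of any other block is the tail of the tree direction leaving it. Every node except $s$ has a *pointer*: an anchor points along its tree direction, and any other node points to the anchor of its block.

**Lemma 3.1.** *Let $X$ be the root block. Release one tight inequality in either of the following ways.*

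*(i) Take a direction $e$ with tail $s$ such that $\bar e$ is saturated. Release this bound and make $e$ the pointer of $s$.*

*(ii) If $T(s)\ne X$, release the set $T(s)\setminus X$. Unite $X$ with the preceding block, and let the anchor $v$ of that block be the anchor of the union.*

*The pointers now contain exactly one cycle. Sending flow along the arcs of this cycle moves $x$ along an edge of $P$. At the other end of the edge, exactly one of two events occurs:*

*(α) a direction on the cycle becomes saturated;*

*(β) a block splits into two, with its anchor in the rear piece.*

*The pointers of the new vertex are obtained as follows. In (α), delete the saturated pointer and make its tail the root. In (β), make any node of the front piece the root and the anchor of that piece.*

*Proof.* All old pointer paths lead to $X$, so exactly one cycle is created. It enters each block on its way once, and leaves it from the anchor.

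Let $z$ be the unit flow on the directions of the cycle. Then $\Psi_z$ vanishes on every block, and all unreleased inequalities stay tight. The released inequality becomes slack. This is clear in (i). In (ii) it holds because the cycle enters the united block in $X$ and leaves it from $v$. So $z$ is an edge direction.

By non-degeneracy, exactly one inequality becomes tight at the other end. If it is a bound, we have (α). Otherwise it belongs to a set $Z$ with $\Psi_z(Z)>0$. This set extends the chain, so it splits a block. Since $\Psi_z(Z)>0$, the cycle enters this block inside $Z$ and leaves it from outside $Z$. This is (β).

In both cases the arcs used as pointers are exactly those strictly between their bounds. Each block except the new root block has one outgoing pointer. Hence the new tree is oriented towards the root block. □

We now fix the *target* vertex $x^*$ and a node $\rho$. The blocks of $x^*$ are the *target blocks*, and their anchors for the root $\rho$ are the *leaders*. A direction of the tree of $x^*$ is *upward* if it leads towards the block of $\rho$, and *downward* otherwise. Thus each leader other than $\rho$ is the tail of exactly one upward direction.

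In each part, number the target blocks $1,2,\dots$ from the rear, and let $j(u)$ be the number of the target block of $u$. Put

$$\varphi^*(u)=\begin{cases}3j(u)+1&\text{if $u$ is a leader,}\\ 3j(u)+2&\text{otherwise.}\end{cases}$$

Each node has a *level* $\varphi(u)$, which starts at $0$ and only increases. At all times either $\varphi(u)\leqslant 3j(u)$ or $\varphi(u)=\varphi^*(u)$. In the second case we call $u$ *raised*. Define

$$\lambda(u)=\max\{\varphi(u),3j(u)\},\qquad \lambda_{min}(Z)=\min_{u\in Z}\lambda(u),\qquad \mu(u)=\lambda_{min}(T(u)).$$

A node $u$ is *active* if $\varphi(u)>\mu(u)$, and *neutral* otherwise.

The next lemma compares the current vertex $x$ with the target.

**Lemma 3.2.** *Let $Z$ be tight at $x$, with $\lambda_{min}(Z)\in\{3j+1,3j+2\}$. Put $C(Z)=\{u\in Z: j(u)=j\}$. Then $j(u)\geqslant j$ for all $u\in Z$, and $C(Z)$ is a non-empty set of raised nodes. Moreover,*

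$$\Psi_x(C(Z))\geqslant\Psi_{x^*}(C(Z)),$$

*with equality only if $C(Z)$ is a whole target block.*

*Proof.* The first assertions follow from the definition of $\lambda$. Write $C=C(Z)$, and let $W$ be the union of the target blocks of this part with numbers greater than $j$. Then $W$ is tight at $x^*$, $Z\cap W=Z\setminus C$ and $Z\cup W=W\cup C$. Consequently

$$\Psi_x(C)\geqslant b(Z)-b(Z\cap W)\geqslant b(Z\cup W)-b(W)\geqslant\Psi_{x^*}(C).$$

Equality makes $W\cup C$ tight at $x^*$, and then $C$ is a whole target block. □

## 4 The algorithm

Each node $u$ receives a list of *tasks*, in this order:

1. all directions with tail $u$ which are saturated at $x^*$ or are downward, in any order;
2. a lift to the level $\varphi^*(u)$;
3. the upward direction with tail $u$, if there is one.

A node is *finished* when its list is empty. There are four operations, all performed at the root $s$:

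(a) *arc-push* along $e$: the move in Lemma 3.1(i).

(b) *node-push*: the move in Lemma 3.1(ii).

(c) *turn* along $e=(s,w)$, when the arc of $e$ belongs to the current tree. Here $\bar e$ is the pointer of $w$. We delete it, make $e$ the pointer of $s$, and make $w$ the root.

(d) *lift*: set $\varphi(s)$ to the level named in the task.

Only pushes change $x$. After a split or a lift we apply the *lowest level rule*: a node of minimum level in the root block becomes the root.

**Algorithm 1**

```
x ← x⁰;  φ ← 0;  choose any root s
while s is active or s is not finished do
    if s is active then
        node-push
    else
        remove the first task from the list of s
        if the task is a lift then
            lift s
        else                    ▷ the task is a direction e = (s,w)
            if e is saturated, or e is downward and w is finished then
                do nothing
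            else if ē is saturated then
                arc-push along e
            else
                turn along e
    s ← the current root
end while
```

**Lemma 4.1.** *The following level properties hold.*

*(L1) No value $\mu(u)$ ever decreases. In particular, a neutral node stays neutral until it is lifted.*

*(L2) Every anchor other than the root is neutral.*

*(L3) If the root $s$ is active, then all nodes of its block $X$ are active, $T(s)\ne X$, and $\lambda_{min}(T(s)\setminus X)=\mu(s)$.*

*Proof.* Initially all nodes are neutral. We use induction.

A node which becomes the root through a saturation or a turn was a neutral anchor. Hence an active root has just been chosen by the lowest level rule. For every $w\in X$ we then have

$$\lambda(w)\geqslant\varphi(w)\geqslant\varphi(s)>\mu(s)=\mu(w).$$

This proves (L3), and shows that the node-push is defined.

By (L3), uniting two blocks changes no value of $\mu$. A split can only shrink the sets $T(u)$, and a lift can only increase $\lambda$. This proves (L1).

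Finally, a root becomes a non-root anchor only in an arc-push or a turn, and it is neutral at that time. This proves (L2). □

**Lemma 4.2.** *Suppose that $u$ has taken the task $e$, and has been the root at the end of that iteration or of a later one. From then on $e$ is saturated, unless $e$ is downward and its head is finished.*

*Proof.* Apart from the stated exception, $e$ is either already saturated when it is taken, or it becomes the pointer of $u$. The node $u$ cannot be the root again until this pointer is deleted. The deletion is caused by saturation or by the task $\bar e$. Once saturated, $e$ stays so until the task $\bar e$ is carried out.

Both $e$ and $\bar e$ are tasks only if their arc belongs to the target tree. If $e$ is downward, then $\bar e$ is the last task of the head of $e$, which gives the exception. If $e$ is upward, then $u$ is finished once it takes $e$, and a later task $\bar e$ does nothing. □

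The next lemma shows that the algorithm cannot stop at a wrong vertex.

**Lemma 4.3.** *(i) After any iteration, no non-empty tight set $Z$ has $\lambda_{min}(Z)\equiv2\pmod 3$.*

*(ii) If the algorithm stops, then $x=x^*$.*

*Proof.* We treat two cases together. In the first, $Z$ is a set violating (i). In the second, the algorithm has stopped and $Z=T(s)$. Then $s$ is raised and neutral, so $\lambda_{min}(Z)=\varphi^*(s)$. Lemma 3.2 applies to $Z$ in both cases.

We build a set $U$, starting with the piece $C(Z)$. Whenever a downward direction leads from $U$ to a finished node $w$, we add the piece $C(T(w))$. This piece is defined and contains $w$. Indeed, $w$ was raised and neutral when it took its last task, so (L1) gives $\mu(w)=\varphi^*(w)$.

The pieces lie in distinct target blocks, which form a subtree of the target tree with the block of $C(Z)$ at the top. By Lemma 3.2, all nodes of $U$ are raised and

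$$\Psi_x(U)\geqslant\Psi_{x^*}(U).\tag{4.1}$$

Let $e$ be a direction leaving $U$, with tail $u$. Since $u$ is raised, Lemma 4.2 applies to all the directions which precede the lift in its list. There are four possibilities.

- If $\bar e$ is saturated at $x^*$, then $x(e)\geqslant x^*(e)$ by feasibility.
- If $e$ is saturated at $x^*$, then it is saturated at $x$, and $x(e)=x^*(e)$.
- If $e$ is downward, then its head is not finished, since it lies outside $U$. So $e$ is saturated, and $x(e)>x^*(e)$.
- If $e$ is upward, then $u$ is the leader in the top piece, because the upward directions of the other pieces end in $U$. Then $\lambda_{min}(Z)=\varphi^*(u)\equiv1\pmod3$, so we are in the second case and $u=s$. By Lemma 4.2, $e$ is saturated, and $x(e)>x^*(e)$.

By (3.1), these inequalities give the reverse of (4.1). Hence equality holds throughout. Each piece is a whole target block, and no arc of the target tree has exactly one end in $U$. Therefore $U=V$.

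The node $\rho$ can lie only in the top piece, so $\lambda_{min}(Z)=\varphi^*(\rho)\equiv1\pmod3$. This excludes the first case and proves (i).

In the second case we have $s=\rho$. All nodes are raised, so every direction saturated at $x^*$ is saturated at $x$. Let $T^*(w)$ be the smallest set tight at $x^*$ which contains $w$. For each leader $w$, the set $T(w)$ contains the target block of $w$ and is contained in $T^*(w)$. Thus $T^*(w)$ is the union of the sets $T(w')$ over the leaders $w'\in T^*(w)$, and so it is tight at $x$. All inequalities tight at $x^*$ are tight at $x$, whence $x=x^*$. □

**Remark 4.1.** The sets $T(u)$ are read from the list of blocks. A push needs at most one sub-modular minimization for each block on its cycle, over the subsets of the block which contain the entry node and omit the anchor. No lexicographic order of the nodes is used.

## 5 Complexity

The length of the path is the number of pushes. Every iteration which is not a node-push consumes a task, so the following counts also prove termination.

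**Lemma 5.1.** *There are at most $m+n-1$ arc-pushes.*

*Proof.* Each arc-push consumes a task which is a direction. An arc of the target tree supplies two such tasks, and any other arc supplies one. □

**Lemma 5.2.** *There are at most $n_i(n_i-1)$ node-pushes in the part $V_i$.*

*Proof.* Charge a node-push to the pair $(s,v)$, where $s$ is the root and $v$ is the anchor of the preceding block. By (L2) and (L3),

$$\varphi(s)>\mu(s)=\mu(v)\geqslant\varphi(v).$$

In particular $s$ is raised. The push brings $s$ into $T(v)$.

The neutral anchor $v$ remains an anchor until it is lifted. During that time $T(v)$ does not shrink, since a split leaves the anchor in the rear piece. So $(s,v)$ is charged at most once before the lift of $v$, and at most once after it.

A charge of the first kind requires $s$ to be lifted before $v$. A charge of the second kind requires $\varphi^*(s)>\varphi^*(v)$. Each unordered pair is therefore charged at most twice. □

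**Lemma 5.3.** *A released inequality never becomes tight again.*

*Proof.* Consider first an arc-push along $e$. For $\bar e$ to become saturated again, it must become a pointer through a later task. This is possible only if $e$ is downward and $\bar e$ is upward. If $\bar e$ then became saturated, its tail would be a finished neutral root. The algorithm would stop with an arc of the target tree at a bound, contrary to Lemma 4.3(ii).

Now let a node-push release $Z$, and put $j=\min_{u\in Z}j(u)$. Follow the smallest member $M$ of the chain which contains $Z$, treating unions and splits of blocks as separate events. At first $M=Z$, and $\lambda_{min}(M)\geqslant3j$.

The set $M$ gains nodes only when a node-push releases $M$ itself. By (L3), the new nodes have levels greater than $\lambda_{min}(M)$. By induction, $\lambda_{min}(M)\geqslant 3j$ at all times, and every node of $M\setminus Z$ has level greater than $3j$.

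Suppose that a split makes $Z$ tight again. The anchor $a$ of the split block lies in the rear piece, so just before the split it belongs to $M\setminus Z$. It is neutral and $Z\subseteq T(a)$. Hence

$$3j<\varphi(a)\leqslant\mu(a)\leqslant\lambda_{min}(Z)\leqslant3j+2 .$$

By Lemma 4.3(i), we get $\varphi(a)=\lambda_{min}(Z)=3j+1$. In this part, only the leader of target block $j$ can have $\lambda=3j+1$. So this leader is $a$ and also belongs to $Z$, a contradiction. □

*Proof of Theorem 2.1.* By Lemmas 3.1 and 4.3, the algorithm follows edges from $x^0$ to $x^*$. Lemmas 5.1 and 5.2 bound their number, and Lemma 5.3 shows that the path is non-revisiting. Lemma 2.1 gives the general case. □

*Proof of Corollary 2.1.* Let $b_1,b_2$ define the two base polytopes on $E$. Take two copies $V_1,V_2$ of $E$ as parts, and join each node of $V_2$ by an arc to its copy in $V_1$. Use $b_1$ on $V_1$ and $S\mapsto b_2(E\setminus S)-b_2(E)$ on $V_2$. With sufficiently wide bounds, $P$ is the intersection of the two base polytopes. No bound is ever tight, even after the perturbation of Lemma 2.1. There are thus no arc-pushes, and Lemma 5.2 gives $2N(N-1)$.

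A polymatroid with rank function $r$ becomes a base polytope when we append the coordinate $x_0=-x(E)$. The corresponding function equals $r(S)$ for $S\subseteq E$, and $0$ on the sets containing the new element. The first bound, with $N+1$ in place of $N$, now gives the second. □

## 6 Monotone paths

Let $x^*$ minimize $c\cdot x$. We add potentials and some extra lifts to the algorithm.

Choose $t:V\to\mathbb R$, constant on target blocks, such that $c(e)=t(u)-t(w)$ for every direction $e=(u,w)$ of the target tree. The edges of $P$ leaving $x^*$ have non-negative cost. For the edges which release a bound, this gives

$$c(e)\leqslant t(u)-t(w)\quad\text{for every task }e=(u,w).\tag{6.1}$$

For those which release a set, it gives $\theta_1\leqslant\theta_2\leqslant\cdots$, where $\theta_j$ is the value of $t$ on target block $j$ of a given part.

There are at most $\kappa_i$ distinct values $\theta_j$ in $V_i$. For integral $c$, this is because their differences are costs of tree paths, hence integers of absolute value at most $\|c\|_1$.

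At the beginning of the list of $u$, insert a lift to the level $3j$ for each $j$ such that $2\leqslant j\leqslant j(u)$ and $\theta_{j-1}<\theta_j$, in increasing order of $j$. These lifts do not change $\lambda$. A node of $V_i$ now has at most $\kappa_i$ lifts in all.

Within each part, attach intervals to the levels:

$$I(0)=(-\infty,\theta_1],\qquad I(3j)=[\theta_{j-1},\theta_j]\ \ (j\geqslant2),\qquad I(3j+1)=I(3j+2)=\{\theta_j\}.$$

The right endpoint of any interval is at most the left endpoint of the interval of any higher level.

We maintain potentials $\pi$ with the following properties, where a pointer inside a block has cost zero:

(P1) every pointer from $u$ to $w$ has cost at most $\pi(u)-\pi(w)$;

(P2) $\pi(u)\in I(\varphi(u))$ for every $u$.

Property (P2) implies $\pi\leqslant t$. Initially we choose $\pi$ with equality in (P1), shifted down far enough to satisfy (P2).

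Call a pointer *exact* if equality holds in (P1). Call $u$ *ripe* if $\pi(u)$ is the right endpoint of $I(\varphi(u))$. The algorithm is changed in two ways.

- Ties in the lowest level rule are broken by least potential.
- When the root $s$ is neutral but not ripe, the iteration consists of the following *re-rooting*. Let $S$ be the set of nodes whose pointer path to $s$ is exact. Increase $\pi$ uniformly on $S$, enlarging $S$ whenever a pointer becomes exact, until $S$ contains a ripe node. Take such a node with a shortest pointer path to $s$, and make it the root.

Thus only ripe roots take tasks. By the choice of the extra lifts, a node has potential $\theta_{j-1}$ when it is lifted to $3j$. A node $u$ has potential $t(u)$ when it takes any of its original tasks. Hence (P2) is preserved.

**Lemma 6.1.** *Re-rooting preserves (P1), makes only neutral nodes into anchors, and reverses no pointer created by a task.*

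*Proof.* No pointer leaves $S$, and $S$ is enlarged before an entering pointer can violate (P1). So the increase of $\pi$ preserves (P1).

Consider the exact path from the new root to the old one. All its nodes except the first are unripe. Re-rooting reverses its tree directions, which remain exact.

In a block on this path, the anchor $v$ may be replaced by the node $u$ which precedes it on the path. Then $\pi(u)=\pi(v)$, so (P1) still holds inside the block. Since $v$ is unripe, the ordering of the intervals gives $\varphi(u)\leqslant\varphi(v)$. Also $\varphi(v)\leqslant\mu(v)=\mu(u)$. Thus $u$ is neutral.

Finally, let the pointer $e=(u,w)$ have been created by a task, so that $\pi(u)=t(u)$. If $e$ is exact, then (6.1) gives $\pi(w)\geqslant t(w)$, and $w$ is ripe. Hence $e$ is not on the path. □

By this lemma, the proofs of Lemmas 4.1–4.3, 5.1 and 5.3 apply to the modified algorithm. In particular, a pointer created by a task is still deleted only by saturation or by the opposite task.

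**Lemma 6.2.** *All operations preserve (P1), and no push increases the cost.*

*Proof.* When a task $e=(s,w)$ becomes a pointer, (6.1) gives

$$c(e)\leqslant t(s)-t(w)\leqslant\pi(s)-\pi(w).$$

In a node-push, every node of the root block has a higher level than its new anchor, by (L2) and (L3). Its potential is therefore at least that of the anchor.

After a split or a lift, the chosen root has minimum potential in its block, by (P2) and the rule for ties.

Thus (P1) always holds. Summing it around the cycle of a push shows that this cycle has non-positive cost. □

**Lemma 6.3.** *The modified algorithm makes at most $(\kappa_i+1)n_i(n_i-1)$ node-pushes in $V_i$.*

*Proof.* We give a name to each block which contains a neutral node. By (L2) and (L3), a node-push unites an unnamed block with a named block in front of it; the union keeps the name. In a split, the rear piece contains the neutral anchor and keeps the name. The front piece receives a new name if it contains a neutral node.

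By (L1), a named block can lose its last neutral node only through a lift. We then discard its name. At most $\kappa_in_i$ names are discarded in $V_i$, and at most $n_i$ are in use at any time. So at most $(\kappa_i+1)n_i$ names occur.

While a name is in use, the tight set which ends with its block never shrinks. This set grows with each node-push into the block. Each name therefore accounts for at most $n_i-1$ node-pushes. □

*Proof of Theorem 2.2.* After a re-rooting, the root is neutral and ripe, so it takes a task or the algorithm stops. Together with Lemma 6.3, this proves termination. By Lemma 4.3, the last vertex is $x^*$. The cost never increases by Lemma 6.2, the length is bounded by Lemmas 5.1 and 6.3, and the path is non-revisiting by Lemma 5.3. Lemma 2.1 gives the general case. □

## 7 Conclusions

When the last vertex is known, a push-relabel procedure can reach it along the edges of the polytope with one lift per node. This shows that the largest diameter of a sub-modular flow polytope on a connected digraph is $\Theta(m+n^2)$. With potentials and further lifts, the same procedure gives monotone paths, and for non-degenerate systems these do not revisit facets.

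The procedure takes $x^*$ as input, so it does not give a faster way to find a feasible or optimal flow. Two questions remain open. The first is whether the monotone bound $m+n^3$ can be lowered to $\mathcal O(m+n^2)$ for all costs. The second is whether the Hirsch bound holds for degenerate systems as well. Our length bounds hold for them, but the perturbation in Lemma 2.1 may create new facets.
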